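\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{The Asymptotically Optimal Load of Coded Distributed Computing for Many Dispersed Jobs with Linear Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed coded distributed computing reduces the shuffle traffic of MapReduce jobs with linear Reduce functions by forming partial sums within each job and delivering them through coded multicasts. We ask how much communication such jobs need when they are dispersed, so that the sums must be formed across machines. The $K$ nodes have room for $r$ replicas of the dataset, $r$ an integer, and no node may hold more than a fraction $1/m$ of any one job, where $2\le m\le K/r$. Allowing arbitrarily many jobs and arbitrarily long intermediate values, we prove that the optimal communication load is within an absolute constant factor of $m^{1/r}-1$, and equals $(1+o(1))(m^{1/r}-1)$ as $m$ and $r$ both grow. For $r\gg\ln m$ this is about $(\ln m)/r$. In contrast, every scheme that delivers locally combined partial sums has load at least $m/(2r)$. The price of dispersing a job is then logarithmic in $m$, where the existing approach pays linearly. Our scheme is binary and linear, and is built from commutators in a nilpotent Lie algebra. The converse covers all uncoded file placements and all shuffling codes, linear or not.
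\end{abstract}

\section{Introduction}
Many distributed computations end with a sum. In data-parallel training, for instance, each machine computes gradients on its share of the data, and the network has to add them up. Two techniques reduce the resulting traffic. A \emph{combiner}~\cite{DG} adds up intermediate values of one function before they leave a node. \emph{Coded distributed computing} (CDC)~\cite{CDC} maps each file at $r$ nodes and uses the side information so created to make each transmission useful to $r$ receivers.

Li, Maddah-Ali, and Avestimehr~\cite{CCDC} showed that the two techniques can be used together when many jobs run in parallel. If each of $K$ nodes stores a fraction $\mu=r/K$ of the dataset, their \emph{compressed CDC} scheme has communication load $(1-\mu)(r+1)/r$, however many files there are. They asked for lower bounds, and whether their scheme is optimal.

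Under the total storage constraint of~\cite{CCDC} alone, one can avoid aggregating over the network. If each job is stored whole on $r$ nodes, it behaves like a single file, and CDC already gives load $(1-\mu)/r$. However, a job is usually distributed because one machine should not process all of it. We therefore add one constraint to the model: no node holds more than a fraction $1/m$ of any job, where $2\le m\le 1/\mu$. The endpoint $m=1/\mu$ is ordinary data parallelism, in which each node has the same storage budget for every job. It is also the setting of the compression baseline in~\cite{CCDC}.

For such \emph{dispersed} jobs, the principle behind compressed CDC suggests a load of about $m/r$. Each output needs about $m$ partial sums, and each transmission serves $r$ of them. Indeed, we show that no scheme which delivers the outputs of combiners can go below $m(1-\mu)/r$.

Our main result is that the fundamental limit is much lower. When the number of jobs and the length of the intermediate values are unrestricted and $r$ is an integer, the optimal load is
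\[
L^*=(1+o(1))\,\big(m^{1/r}-1\big)\qquad\text{as }\min\{m,r\}\to\infty,
\]
uniformly in $K\ge mr$. The same expression is correct within an absolute constant factor for all $m\ge2$ and $r\ge1$. Thus two replicas bring the load down from order $m$ to order $\sqrt m$, about $\ln m$ replicas make it constant, and beyond that it decays like $(\ln m)/r$.

The gain comes from never resolving the partial sums. We represent each job by a central element of a noncommutative algebra, chosen so that every set of nodes which shares a batch of the job can write that element as a commutator of its own generators. The contributions of all batches then add up in the same signal dimension. Since the element is central, the interference can also be confined to the nodes that are able to cancel it. Our scheme uses $K!$ jobs and very long intermediate values, so it identifies a limit and is not a practical protocol.

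\subsection*{Other Related Work}
The journal version~\cite{CCDCj} of~\cite{CCDC} adds an application to distributed training. CAMR~\cite{CAMR} attains the load of compressed CDC with fewer jobs, and~\cite{DD} treats heterogeneous systems. Gradient coding~\cite{TLDK,YA} and distributed linearly separable computation~\cite{WSJC,CCHW} also use replication to deliver linear combinations without delivering their terms. In those works there is one receiver, or all receivers want the same combinations. Here every node wants different sums and has side information about the others.

Several ideas that we use come from codes with locality. The transpose of a linear scheme that delivers sums to one receiver is a code whose message symbols have many recovery sets, as in locally decodable codes~\cite{KT} and PIR codes~\cite{FVY}. The high-rate codes of~\cite{KMRS} use $\exp(O(\sqrt{\log n\log\log n}))$ queries at length $n$, which is too many for our purpose, so we give a direct construction. Our multicasting stage follows the duality between index codes and locally recoverable codes~\cite{Maz,SD}. Our converse joins the induction over node subsets of~\cite{CDC} with random sampling of nodes, which is used in~\cite{KT} and, in a related form, in~\cite{TBF}.

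\section{Motivating Example}
We first show on a small instance that delivering partial sums is wasteful. There are $K=32$ nodes, labelled by the vectors $u\in\F_2^5$, and $5$ jobs. Each job has $16$ files and $32$ output functions, one for each node. The files of job $j$ correspond to the edges of the hypercube in direction $j$, and each file is stored at the two endpoints of its edge. Hence $r=2$, $m=16$, and $\mu=1/16$. Intermediate values are added by bit-wise XOR. The load is the number of values transmitted per output function.

\subsubsection{Combining and coded multicasting}
A node holds only one file of each job, so combiners have nothing to merge. Unicasting the missing values gives load $15$. By Proposition~\ref{prop:comb} below, no way of delivering them has load less than $7.5$.

\subsubsection{Compression across jobs}
Fix a receiver $k$. Node $u$ has five intermediate values intended for $k$, one from each job. Let $Y_u$ be their XOR, and consider
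\[
\bigoplus_{u:\,u_j=1}Y_u .
\]
An edge in direction $j$ has exactly one endpoint with $u_j=1$, and any other edge has zero or two. All jobs other than $j$ therefore cancel, and what remains is the output that $k$ wants from job $j$. The packet $Y_0$ is never used, and $k$ knows $Y_k$. Over all receivers we send $31\cdot31$ packets, for a load of $961/160<6.01$.

This scheme is the transpose of the Hadamard code. It already breaks the bound of $7.5$ without any multicasting. The general scheme compresses across jobs far more strongly, and obtains a multicasting gain as well.

\section{Problem Formulation and Main Results}
Apart from the dispersal constraint, the model is that of~\cite{CCDC}. Write $[n]=\{1,\dots,n\}$. There are $J$ jobs, each with $N$ input files and $Q$ output functions. Mapping file $n$ of job $j$ produces intermediate values $v^{(j)}_{1,n},\dots,v^{(j)}_{Q,n}\in\F_{2^T}$, and the outputs are
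\begin{equation}
\phi^{(j)}_q=v^{(j)}_{q,1}+\dots+v^{(j)}_{q,N},\qquad q\in[Q],\ j\in[J].
\end{equation}

\subsection{Network model}
The $K$ nodes share a noiseless broadcast link, and $K$ divides $Q$. File $n$ of job $j$ is stored, uncoded, at a nonempty set of nodes $S_{j,n}\subseteq[K]$. A placement must satisfy two constraints.
\begin{itemize}
\item \emph{Storage:} each node holds at most $\mu JN$ files, where $r=\mu K$ is a positive integer.
\item \emph{Dispersal:} each node holds at most $N/m$ files of each job, where $m$ is a real number with $2\le m\le K/r$.
\end{itemize}
For $m>K/r$ the storage constraint would be redundant. Different files may have different numbers of replicas.

\subsection{Distributed computing model}
\noindent{\bf Map phase.} Each node computes all intermediate values of the files it stores.

\noindent{\bf Shuffle phase.} Node $k$ broadcasts a message $X_k$ of $\ell_k$ bits, which is an arbitrary function of its intermediate values.

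\noindent{\bf Reduce phase.} The functions of each job are divided evenly among the nodes. Each node recovers its $Q/K$ outputs of every job from the messages and its own intermediate values. The Map functions are arbitrary, so recovery must succeed for every choice of the intermediate values.

\begin{definition}[Communication load]
The load of a scheme is $L=(\ell_1+\dots+\ell_K)/(JQT)$. We denote by $L^*(K,r,m)$ its infimum over all $J,N,Q,T$, all valid placements, and all encoding and decoding functions.
\end{definition}

\subsection{Main Results}
We begin with the limit of the existing approach. Call a scheme \emph{combining-based} if the following holds for every node and every function assigned to it. The files of that job which the node lacks are partitioned into groups, each group is stored in full at some node, and the node can decode the partial sum of every group. The code used to deliver these sums is unrestricted. Plain compression, CDC, compressed CDC, and CAMR all work in this way. The appendix proves the following bound.

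\begin{proposition}\label{prop:comb}
Every combining-based scheme that satisfies the storage and dispersal constraints has
\begin{equation}
L\ \ge\ \frac{m(1-\mu)}{r}\ \ge\ \frac{m}{2r}.
\end{equation}
\end{proposition}

Our main result characterizes the load of unrestricted schemes.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for all integers $r\ge1$, reals $m\ge2$, and integers $K\ge mr$,
\begin{equation}\label{eq:order}
c_1\big(m^{1/r}-1\big)\ \le\ L^*(K,r,m)\ \le\ c_2\big(m^{1/r}-1\big).
\end{equation}
Moreover, uniformly in $K\ge mr$,
\begin{equation}\label{eq:sharp}
L^*(K,r,m)=(1+o(1))\big(m^{1/r}-1\big)\qquad\text{as }\min\{m,r\}\to\infty .
\end{equation}
The lower bounds hold for every $J,N,Q,T$. The upper bounds are achieved by $\F_2$-linear schemes with $J=K!$, some $N\le K$, any multiple $Q$ of $K$, and $T\to\infty$.
\end{theorem}

We prove the upper bounds in Section~\ref{sec:scheme} and the lower bounds in Section~\ref{sec:converse}.

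\begin{remark}
In the data-parallel case $m=1/\mu$, if $\mu\to0$ and $\mu K/\ln(1/\mu)\to\infty$, then
\[
L^*=(1+o(1))\frac{\ln(1/\mu)}{\mu K},\qquad\text{whereas combining-based schemes need}\quad L\ge\frac{1-\mu}{\mu^2K}.
\]
The combining gain and the coded multicasting gain together thus fall short of the optimum by an unbounded factor. $\hfill\square$
\end{remark}

\begin{remark}
The load has the form $(1-p)/p$ with $p=m^{-1/r}$. This is the density at which a random set of nodes starts to contain all $r$ replicas of one of $m$ disjointly stored batches. For most jobs, such a set has data that no other node has. It must then serve the other $(1-p)K$ nodes, using only a fraction $p$ of the traffic. Theorem~\ref{thm:main} says that this is asymptotically the only obstruction. $\hfill\square$
\end{remark}

Both parts of the proof use the inequality
\begin{equation}\label{eq:ratio}
\frac ab\,e^{a-b}\ \le\ \frac{e^a-1}{e^b-1}\ \le\ 1\qquad(0<a\le b),
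\end{equation}
which holds because $(1-e^{-x})/x$ is decreasing.

\section{Description of the Scheme}\label{sec:scheme}
All vector spaces in this section are over $\F_2$, and all schemes are linear and have one round. For a real $t\ge1$ and an integer $s\ge1$, put $\gamma_s=1-e^{-s}$ and
\begin{equation}\label{eq:FG}
\beta(t,s)=\frac{m}{m-1}\,(s^2t)^{1/s},\qquad
G(t,s)=\frac{\beta(t,s)}{\gamma_s},\qquad
F(t,s)=G(t,s)\left(\frac1{\gamma_s}-\frac1{\beta(t,s)}\right)^{1-1/s}.
\end{equation}
Stage~1 below delivers sums of $t$ terms, each known to $s$ nodes, at cost $G(t,s)$ per sum. Stage~2 uses side information to obtain the cost $F(t,s)$. Stage~3 removes the effect of the factor $s^2$ when the replication is very large.

\subsection{File placement}
Choose sets $S_1,\dots,S_t\subseteq[K]$ of a common size at most $r$, such that each node lies in at most $t/m$ of them. Index the $J=K!$ jobs by the permutations $\pi$ of $[K]$, and let $N$ be any multiple of $t$. Split job $\pi$ into $t$ equal batches, and store batch $\tau$ at the nodes $\pi S_\tau$. The dispersal constraint holds by the choice of the sets, and the storage constraint holds by symmetry. We use two choices.
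\begin{itemize}
\item \emph{Placement I.} Arrange $t=\lceil mr\rceil\le K$ nodes in a cycle, and let the $S_\tau$ be the $t$ arcs of $r$ consecutive nodes.
\item \emph{Placement II.} Let $t=\lceil m\rceil$, and let the $S_\tau$ be disjoint sets of size $r_1=\lfloor mr/t\rfloor$. We use this only when $r_1\ge4$.
\end{itemize}

We describe the shuffle one bit at a time. A \emph{request} $(R;S_1,\dots,S_t)$ involves bits $y_1,\dots,y_t$, where $y_\tau$ is known to all nodes of $S_\tau$, and every node of $R$ must learn $y_1+\dots+y_t$. A \emph{pattern} is a finite nonempty list of requests, each with its own bits. A \emph{copy} of a pattern is its image under a permutation of the nodes, with fresh bits. Let $\cost(\mathcal P)$ be the infimum of the number of broadcast bits per request, over all schemes that serve some finite nonempty list of copies of $\mathcal P$. It has two simple properties.

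\emph{Symmetrization.} For every $\epsilon>0$ there is an $n_0$ such that the list with $n_0$ copies $\pi\mathcal P$ for each permutation $\pi$ can be served with at most $\cost(\mathcal P)+\epsilon$ bits per request. Indeed, take a nearly optimal scheme, serving $n_0$ copies say, and run all $K!$ of its permuted versions.

\emph{Reduction.} Suppose that a list of copies of $\mathcal P$ with $n$ requests can be served by local linear operations together with the service of a list of copies of $\mathcal P'$ with $n'$ requests. Then
\begin{equation}\label{eq:reduction}
\cost(\mathcal P)\le\frac{n'}{n}\cost(\mathcal P').
\end{equation}
To see this, take $n_0$ as above for $\mathcal P'$ and run every permuted version of the reduction $n_0$ times. The resulting copies of $\mathcal P'$ form a whole number of symmetrized lists.

The \emph{job pattern} $\mathcal J(S_1,\dots,S_t)$ consists of the $K$ requests $(\{k\};S_1,\dots,S_t)$, $k\in[K]$. Once the nodes have added up the values within each batch, job $\pi$ amounts to $QT/K$ copies of $\pi\mathcal J$. We serve these $n_0$ at a time by symmetrization, padding the last block with zeros. Letting $T\to\infty$ gives
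\begin{equation}\label{eq:loadcost}
L^*(K,r,m)\le\cost\big(\mathcal J(S_1,\dots,S_t)\big).
\end{equation}

\subsection{The signal space}
A \emph{task} with parameters $(d,D,s)$ consists of a vector space $V$ of dimension $d\ge1$, vectors $E_1,\dots,E_D$ that span it, and sets $S_1,\dots,S_D\subseteq[K]$ of size $s$. Repetitions are allowed. A bit $y_g$ is known to the nodes of $S_g$, and the goal is to make $\sum_g y_gE_g$ computable from the broadcast bits alone. Copies of a task are defined as for patterns. The next lemma embeds many copies of a task in one algebra.

\begin{lemma}\label{lem:alg}
Consider a task with parameters $(d,D,s)$ on $K\ge ms$ nodes, and let $0<\epsilon<1$. There exist
\begin{itemize}
\item a graded associative algebra $U=\bigoplus_{\delta\ge0}U_\delta$ with $U_0=\F_2$, generated by elements $x_{i,a}\in U_1$, $i\in[K]$, $a\in[w]$;
\item for each $c$ in a finite set $[C]$, a permutation $\pi_c$ of $[K]$, a set $B_c$ of homogeneous elements of $U$, and a central subspace $V_c\subseteq U_s$ with an isomorphism $V\to V_c$, written $E_g\mapsto E_{c,g}$;
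\item a real number $\lambda\in(0,1)$,
\end{itemize}
such that the following hold, where $\Gamma=\sum_\delta\lambda^\delta\dim U_\delta$.
\begin{enumerate}
\item[(a)] $E_{c,g}\in\sum_{i\in\pi_cS_g}\sum_{a\in[w]}x_{i,a}U_{s-1}$ for all $c$ and $g$.
\item[(b)] The map $\bigoplus_c\bigoplus_{b\in B_c}V_c\to U$ given by $(v_{c,b})\mapsto\sum_{c,b}v_{c,b}\,b$ is injective.
\item[(c)] $Kw\lambda\le\beta(D/d,s)$, \ $e^s\le\Gamma<\infty$, \ and \ $d\sum_c\sum_{b\in B_c}\lambda^{s+\deg b}\ge(1-\epsilon)\gamma_s\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be a large multiple of $D\cdot K!$, and define $C$ and $\lambda>0$ by
\[
C=\frac{(s-1)!\,w^s}{D}\binom Ks,\qquad Cd\lambda^s=s .
\]
Then $K!$ divides $C$, and $\lambda\to0$ as $w\to\infty$. Also
\[
(Kw\lambda)^s=\frac{s^2D}{d}\cdot\frac{K^s}{K(K-1)\cdots(K-s+1)}\le\beta(D/d,s)^s,
\]
because $K/(K-s)\le m/(m-1)$. Let $\pi_1,\dots,\pi_C$ list every permutation equally often. For each $s$-set $S$, exactly $CD/\binom Ks=(s-1)!\,w^s$ pairs $(c,g)$ then satisfy $\pi_cS_g=S$.

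Let $\mathfrak f=\bigoplus_{\delta\ge1}\mathfrak f_\delta$ be the Lie algebra generated by the letters $x_{i,a}$ inside the free associative algebra on these letters, with bracket $[x,y]=xy-yx$. To each $s$-set $S$ associate the $(s-1)!\,w^s$ elements
\begin{equation}\label{eq:brackets}
[\cdots[[x_{i_1,a_1},x_{i_2,a_2}],x_{i_3,a_3}],\dots,x_{i_s,a_s}],\qquad\{i_1,\dots,i_s\}=S,\quad i_1=\min S .
\end{equation}
(For $s=1$ these are the letters themselves.) The expansion of \eqref{eq:brackets} consists of rearrangements of its letters, and exactly one term starts with $x_{i_1,a_1}$, namely $x_{i_1,a_1}\cdots x_{i_s,a_s}$. This word occurs in no other element of the form \eqref{eq:brackets}. These elements, taken over all $S$, are therefore linearly independent.

Let $Z=V_1\oplus\dots\oplus V_C$ be a direct sum of copies of $V$. For each $S$, match the elements \eqref{eq:brackets} bijectively with the pairs $(c,g)$ such that $\pi_cS_g=S$. By independence, some linear map $\psi:\mathfrak f_s\to Z$ sends each element to the corresponding $E_{c,g}$. It is surjective because the $E_g$ span $V$. The subspace $\ker\psi\oplus\bigoplus_{\delta>s}\mathfrak f_\delta$ is an ideal, since bracketing raises the degree. The quotient $\mathfrak g$ is a finite-dimensional graded Lie algebra. Its component of degree $s$ is central, and $\psi$ identifies it with $Z$.

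Let $U$ be the universal enveloping algebra of $\mathfrak g$, and keep the names $x_{i,a}$ for the images of the letters. They generate $U$, and $Z$ is central in $U$. Expanding the bracket matched with $(c,g)$ and collecting words by their first letter proves (a).

The Poincar\'e--Birkhoff--Witt theorem~\cite[Ch.~V]{Jac} states that, over any field, the nondecreasing monomials in an ordered basis of a Lie algebra form a basis of its enveloping algebra. Choose a homogeneous ordered basis of $\mathfrak g$ that includes a basis of each $V_c$. Let $B_c$ be the set of basis monomials with no factor from $V_1,\dots,V_c$. If $v$ is a basis vector of $V_c$ and $b\in B_c$, then $vb$ is a basis monomial, since $v$ is central. It determines $c$ as the least index of a space $V_c$ contributing a factor, and hence it determines $v$ and $b$. This proves (b).

The same theorem gives $\Gamma=\prod_f(1-\lambda^{\deg f})^{-1}$, where $f$ ranges over the basis of $\mathfrak g$. Thus $\Gamma$ is finite when $\lambda<1$. Put $\xi=(1-\lambda^s)^d$. Then $\xi^C\le e^{-Cd\lambda^s}=e^{-s}$, so $\Gamma\ge\xi^{-C}\ge e^s$. Finally, $\sum_{b\in B_c}\lambda^{\deg b}=\xi^c\,\Gamma$ and $1-\xi\le d\lambda^s$, so
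\[
d\sum_c\sum_{b\in B_c}\lambda^{s+\deg b}=d\lambda^s\,\frac{\xi(1-\xi^C)}{1-\xi}\,\Gamma\ \ge\ \xi\gamma_s\Gamma .
\]
Taking $w$ so large that $\lambda<1$ and $\xi\ge1-\epsilon$ completes the proof of (c).
\end{proof}

\noindent{\bf Example.} Take $K=6$, and consider a job with batches at $\{1,2\}$, $\{3,4\}$, and $\{5,6\}$. With one generator per node, the job is represented by a central element
\[
z=x_1x_2+x_2x_1=x_3x_4+x_4x_3=x_5x_6+x_6x_5 .
\]
Jobs placed on other pairs are represented by other central elements. $\hfill\square$

\subsection{Coded computing}
The weights $\lambda^\delta$ serve only to select one finite-dimensional component of $U$. We use the following \emph{averaging principle}. If $a_\delta,n_\delta\ge0$, $0<\sum_\delta\lambda^\delta n_\delta<\infty$, and $\sum_\delta\lambda^\delta a_\delta\le\sigma\sum_\delta\lambda^\delta n_\delta$, then some $\delta$ has $n_\delta>0$ and $a_\delta\le\sigma n_\delta$.

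\subsubsection{Stage 1 (compression across jobs)}
We first carry out tasks without using any side information at the receivers.

\begin{lemma}\label{lem:task}
For every task with parameters $(d,D,s)$ on $K\ge ms$ nodes and every $0<\epsilon<1$, some finite nonempty list of copies of the task can be carried out with at most $d\,G(D/d,s)/(1-\epsilon)$ broadcast bits per copy.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:alg} and fix a degree $\delta\ge1$. For each pair $(c,b)$ with $b\in B_c$ and $s+\deg b=\delta$, take one copy of the task, permuted by $\pi_c$, with bits $y_{c,b,g}$. Let $n_\delta$ be the number of these copies. By (a), we can write $E_{c,g}=\sum_{i\in\pi_cS_g}u_{c,g,i}$ with $u_{c,g,i}\in\sum_ax_{i,a}U_{s-1}$. Node $i$ broadcasts
\[
X_i=\sum_{(c,b)}\ \sum_{g:\,i\in\pi_cS_g}y_{c,b,g}\,u_{c,g,i}\,b .
\]
It knows all the bits involved. Since $X_i$ lies in the fixed space $\sum_ax_{i,a}U_{\delta-1}$, it takes at most $w\dim U_{\delta-1}$ bits to send. The messages add up to
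\[
\sum_iX_i=\sum_{(c,b)}\Big(\sum_gy_{c,b,g}E_{c,g}\Big)\,b,
\]
and by (b) this determines the required vector for every copy.

By (c), the weighted sum $\sum_{\delta\ge1}\lambda^\delta Kw\dim U_{\delta-1}=Kw\lambda\Gamma$ is at most $\beta(D/d,s)\Gamma$, while $\sum_\delta\lambda^\delta n_\delta\ge(1-\epsilon)\gamma_s\Gamma/d$. The averaging principle gives a suitable $\delta$.
\end{proof}

\noindent{\bf Example (compression).} Let $y_{12},y_{34},y_{56}$ be the bits of the three batches. Node~1 includes $y_{12}x_1x_2$ in its message, Node~2 includes $y_{12}x_2x_1$, and so on. These terms add up to $(y_{12}+y_{34}+y_{56})z$. However many jobs Node~1 takes part in, its message stays in $x_1U$. $\hfill\square$

\subsubsection{Stage 2 (multicasting across receivers)}
We now design a short vector from which every node can decode its own sums, and then deliver that vector by Stage~1.

\begin{lemma}\label{lem:job}
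If $K\ge ms$ and $S_1,\dots,S_t\subseteq[K]$ all have size $s$, then $\cost(\mathcal J(S_1,\dots,S_t))\le F(t,s)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:alg} to the task with $V=\F_2$, $E_1=\dots=E_t=1$, and sets $S_1,\dots,S_t$. Let $z_c$ be the nonzero element of $V_c$. Fix $\delta\ge1$. In the space $\bigoplus_{i\in[K]}\bigoplus_{a\in[w]}U_{\delta-1}$, write $\langle i,a;u\rangle$ for the vector with entry $u$ in position $(i,a)$ and zeros elsewhere. Call the positions $(i,\cdot)$ \emph{block $i$}. The linear map $\langle i,a;u\rangle\mapsto x_{i,a}u$ is onto $U_\delta$, so its kernel $\mathcal N_\delta$ has dimension
\begin{equation}\label{eq:kernel}
\dim\mathcal N_\delta=Kw\dim U_{\delta-1}-\dim U_\delta .
\end{equation}

For each triple $\alpha=(a,c,b)$ with $a\in[w]$, $b\in B_c$, and $s+\deg b=\delta-1$, take one copy $\pi_c\mathcal J$ of the job pattern. Let $y_{\alpha,k,\tau}$ be its bit for receiver $k$ and batch $\tau$. Let $n_\delta$ be the total number of requests, which is $K$ times the number of triples.

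By (a), for each $c$ and $\tau$ we can write $z_c=\sum_{i\in\pi_cS_\tau}\sum_{a'}x_{i,a'}u_{c,\tau,i,a'}$ with $u_{c,\tau,i,a'}\in U_{s-1}$. For $k\notin\pi_cS_\tau$ define
\begin{equation}\label{eq:check}
E_{\alpha,k,\tau}=\langle k,a;z_cb\rangle-\sum_{i\in\pi_cS_\tau}\sum_{a'}\langle i,a';u_{c,\tau,i,a'}\,x_{k,a}\,b\rangle .
\end{equation}
Its image in $U_\delta$ is $x_{k,a}z_cb-z_cx_{k,a}b=0$, because $z_c$ is central. Hence
\[
W=\sum_{\alpha,\tau}\ \sum_{k\notin\pi_cS_\tau}y_{\alpha,k,\tau}E_{\alpha,k,\tau}\ \in\ \mathcal N_\delta .
\]

We claim that each node $l$ can decode from $W$. A vector $E_{\alpha,k,\tau}$ is nonzero in block $l$ only if $l\in\pi_cS_\tau$ or $l=k$. In the first case node $l$ knows the coefficient and removes the term. What remains in block $l$ is
\[
\sum_{\alpha=(a,c,b)}\Big(\sum_{\tau:\,l\notin\pi_cS_\tau}y_{\alpha,l,\tau}\Big)\langle l,a;z_cb\rangle .
\]
By (b) the vectors $\langle l,a;z_cb\rangle$ are linearly independent. Node $l$ reads off each inner sum and adds the bits of its own batches, which proves the claim.

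Next we choose $\delta$. Put $\beta_0=Kw\lambda\le\beta(t,s)$. By \eqref{eq:kernel} and (c),
\[
\sum_{\delta\ge1}\lambda^\delta\dim\mathcal N_\delta=\beta_0\Gamma-(\Gamma-1)\le(\beta_0-\gamma_s)\Gamma,
\qquad
\sum_{\delta\ge1}\lambda^\delta n_\delta\ge(1-\epsilon)\beta_0\gamma_s\Gamma .
\]
By averaging, some $\delta$ has $n_\delta>0$ and $\dim\mathcal N_\delta\le\sigma n_\delta$, where
\[
\sigma=\frac1{1-\epsilon}\left(\frac1{\gamma_s}-\frac1{\beta(t,s)}\right).
\]

Delivering $W$ is itself a task. Its space is the span of the vectors \eqref{eq:check}, of dimension $1\le d\le\sigma n_\delta$. It has $D\le tn_\delta$ terms, each known to $s$ nodes. Apply Lemma~\ref{lem:task} to this task. Each copy of it serves a list of copies of $\mathcal J$ with $n_\delta$ requests, so the number of bits per request is at most
\[
\frac{d\,G(D/d,s)}{(1-\epsilon)n_\delta}
=\frac{G(t,s)}{1-\epsilon}\Big(\frac d{n_\delta}\Big)^{1-1/s}\Big(\frac D{tn_\delta}\Big)^{1/s}
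\le\frac{G(t,s)\,\sigma^{1-1/s}}{1-\epsilon}.
\]
Letting $\epsilon\to0$ gives $F(t,s)$.
\end{proof}

\noindent{\bf Example (multicasting).} The bits that Node~5 needs from the batches $\{1,2\}$ and $\{3,4\}$ are carried by
\[
\langle5;z\rangle+\langle1;x_2x_5\rangle+\langle2;x_1x_5\rangle
\qquad\text{and}\qquad
\langle5;z\rangle+\langle3;x_4x_5\rangle+\langle4;x_3x_5\rangle .
\]
These vectors agree in block $5$, so Node~5 sees the sum of the two bits. Each vector disturbs only the blocks of nodes that know its bit. $\hfill\square$

\subsubsection{Stage 3 (grouping the nodes)}
The factor $s^2$ in $\beta(t,s)$ is harmless only while $\ln s$ is small compared with $\ln t$. For larger replication, we keep $s$ small and let groups of $h$ nodes play the role of single nodes.

\begin{lemma}\label{lem:group}
Let $t\ge m$, $h\ge2$, and $1\le s'\le s\le ts'$ be integers. If $S_1,\dots,S_t\subseteq[K]$ are disjoint and each has at least $h(s+s')$ elements, then
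\[
\cost\big(\mathcal J(S_1,\dots,S_t)\big)\le\frac{G(t,s')\,F(t+1,s)}{h}.
\]
\end{lemma}

\begin{proof}
Note that $K\ge ht(s+s')$. We pass through three patterns, each consisting of one request:
\begin{align*}
\rho_1&=(R;A_1,\dots,A_t), && |R|=h,\quad |A_\tau|=hs,\\
\rho_2&=(\{k\};H\cup A_1,\dots,H\cup A_t), && |H|=h-1,\quad |A_\tau|=hs,\\
\rho_3&=(\{k\};P_1,\dots,P_t), && |P_\tau|=hs+(h-1)s'.
\end{align*}
In each line, those of the sets $R,\{k\},H,A_\tau,P_\tau$ that appear are pairwise disjoint. Each pattern is thus determined up to a permutation of the nodes.

\emph{(i) $\cost(\rho_1)\le F(t+1,s)$.} Take $(t+1)s$ virtual nodes, partitioned into $t+1$ sets of size $s$, and apply Lemma~\ref{lem:job} to this job pattern. In every request of the resulting scheme, fix to zero the bit of the set that contains the receiver. Now simulate each virtual node by its own group of $h$ real nodes, one of which transmits and all of which decode. There are enough nodes, since $h(t+1)s\le ht(s+s')$. Each virtual request becomes a copy of $\rho_1$.

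\emph{(ii) $\cost(\rho_2)\le\cost(\rho_1)/h$.} This is the multicasting step of coded caching~\cite{MAN}. For each $k\in R$, take the copy of $\rho_2$ with $H=R\setminus\{k\}$ and bits $y_{k,\tau}$. The nodes of $A_\tau$ know $Y_\tau=\sum_{k\in R}y_{k,\tau}$, so one copy of $\rho_1$ delivers $\sum_\tau Y_\tau$ to all of $R$. Node $k$ knows every $y_{k',\tau}$ with $k'\ne k$, and recovers $\sum_\tau y_{k,\tau}$. Now apply \eqref{eq:reduction}.

\emph{(iii) $\cost(\rho_3)\le G(t,s')\cost(\rho_2)$.} Take $ts'$ virtual nodes, partitioned into $t$ sets of size $s'$. Apply Lemma~\ref{lem:task} to the task with these sets, $V=\F_2$, and all $E_g=1$. We obtain $n$ copies, where copy $\alpha$ has a partition $(S_{\alpha,1},\dots,S_{\alpha,t})$ and bits $y_{\alpha,\tau}$. All $n$ sums are determined by at most $nG(t,s')/(1-\epsilon)$ transmitted bits.

Choose a real node $k$, sets $A_1,\dots,A_t$ of size $hs$, and a set $H_x$ of size $h-1$ for each virtual node $x$, all disjoint. This takes $1+ths+ts'(h-1)\le K$ nodes. Regard copy $\alpha$ as the copy of $\rho_3$ with receiver $k$ and
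\[
P_\tau=A_\tau\cup\bigcup_{x\in S_{\alpha,\tau}}H_x .
\]
Each bit transmitted by a virtual node $x$ has the form $\sum_\tau Y_\tau$, where $Y_\tau$ is a linear combination of the bits $y_{\alpha,\tau}$ with $x\in S_{\alpha,\tau}$. All nodes of $H_x\cup A_\tau$ know $Y_\tau$. One copy of $\rho_2$ therefore delivers this bit to $k$. Apply \eqref{eq:reduction} and let $\epsilon\to0$.

\emph{(iv) $\cost(\mathcal J)\le\cost(\rho_3)$.} For each receiver $k$, the set $S_\tau\setminus\{k\}$ has at least $hs+(h-1)s'$ elements. Passing to subsets $P_\tau$ of this size turns every request of $\mathcal J$ into a copy of $\rho_3$.

Combining (i)--(iv) proves the lemma.
\end{proof}

\subsection{Communication load}
Put $\Lambda=\lceil\ln m\rceil$, so that $\ln m\le\Lambda\le2\ln m$. By \eqref{eq:loadcost}, Placement~I with Lemma~\ref{lem:job} and Placement~II with Lemma~\ref{lem:group} give
\begin{align}
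L^*&\le F(\lceil mr\rceil,r),\label{eq:I}\\
L^*&\le\frac{G(\lceil m\rceil,s')\,F(\lceil m\rceil+1,s)}{h},\qquad h=\Big\lfloor\frac{r_1}{s+s'}\Big\rfloor,\label{eq:II}
\end{align}
where \eqref{eq:II} requires $s'\le s\le\lceil m\rceil s'$ and $h\ge2$. Neither bound depends on $K$.

\emph{Upper bound in \eqref{eq:order}.} By \eqref{eq:FG}, both $F(t,s)$ and $G(t,s)$ are $O(t^{1/s})$ with an absolute constant. If $r<6\Lambda$, then \eqref{eq:I} gives $L^*=O(m^{1/r})$. This is $O(m^{1/r}-1)$ because $m^{1/r}\ge e^{1/12}$. If $r\ge6\Lambda$, use \eqref{eq:II} with $s=s'=\Lambda$. Since $r_1\ge\lfloor2r/3\rfloor$, we have $h\ge\lfloor r/(3\Lambda)\rfloor\ge2$. Both factors in the numerator are bounded, so $L^*=O((\ln m)/r)=O(m^{1/r}-1)$.

\emph{Upper bound in \eqref{eq:sharp}.} We first show that
\begin{equation}\label{eq:Fasym}
F(t,s)\le(1+o(1))(m^{1/s}-1)\qquad\text{if }m,s\to\infty,\quad s\le\Lambda^4,\quad m\le t\le2ms .
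\end{equation}
Write $\beta=\beta(t,s)$, $a=(\ln m)/s$, and $b=\ln\beta$. Then
\[
0\le b-a\le\frac1{m-1}+\frac{\ln(2s^3)}{s},
\]
so $b-a\to0$, and $b/a\to1$ because $s\le\Lambda^4$. By \eqref{eq:ratio}, $\beta-1\sim m^{1/s}-1$. For $m\ge e$ we also have $1-1/\beta\ge1-e^{-1/s}\ge1/(2s)$. Hence $\sigma=1/\gamma_s-1/\beta$ satisfies $\sigma=1-1/\beta+O(e^{-s})\sim1-1/\beta$ and $\sigma^{-1/s}\le(2s)^{1/s}\to1$. Thus $F(t,s)=\beta\sigma^{1-1/s}/\gamma_s\le(1+o(1))(\beta-1)$, proving \eqref{eq:Fasym}.

Now let $\min\{m,r\}\to\infty$. If $r\le\Lambda^4$, the result follows from \eqref{eq:I} and \eqref{eq:Fasym}. If $r>\Lambda^4$, use \eqref{eq:II} with $s=\Lambda^3$ and $s'=\Lambda^2$. Then $r_1\sim r$, $h\to\infty$, $hs\sim r$, and $G(\lceil m\rceil,s')\to1$. Since $m^{1/s}-1\sim(\ln m)/s$, we get
\[
L^*\le(1+o(1))\frac{\ln m}{hs}=(1+o(1))\frac{\ln m}{r}\le(1+o(1))(m^{1/r}-1).
\]

\section{Converse}\label{sec:converse}
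Fix any $J,N,Q,T$, any valid placement, and any scheme with load $L$. Say that a set $\Omega\subseteq[K]$ \emph{captures} job $j$ if $S_{j,n}\subseteq\Omega$ for some $n$. Let $\Omega_p$ be a random set that contains each node independently with probability $p$, and define
\[
g_j(p)=\Ex\Big[\Big(1-\frac{|\Omega_p|}{K}\Big)\mathbf 1\{\Omega_p\text{ captures job }j\}\Big].
\]

\subsection{A bound for every placement}
Jobs may be replicated unevenly, so we need a bound that uses a different density for each job.

\begin{lemma}\label{lem:entropy}
For all $p_1,\dots,p_J\in(0,1]$, we have $\displaystyle L\ge\frac1J\sum_{j=1}^J\frac{g_j(p_j)}{p_j}$.
\end{lemma}

\begin{proof}
Let all intermediate values be independent and uniform, and let $X=(X_1,\dots,X_K)$. For $I\subseteq[J]$ and $\Omega\subseteq[K]$, let $\mathcal C_{I,\Omega}$ consist of the intermediate values of all files except the files $(j,n)$ with $j\in I$ and $S_{j,n}\subseteq\Omega$. It includes everything known to the nodes outside $\Omega$. Put
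\[
\Phi_I(\Omega)=H(X\mid\mathcal C_{I,\Omega}),\qquad f_I(p)=\Ex\,\Phi_I(\Omega_p).
\]

We first show that $f_I(p)/p$ is nondecreasing. Fix $\Omega$ and let $\eta_i=H(X_i\mid X_1,\dots,X_{i-1},\mathcal C_{I,\Omega})$. Then $\eta_i=0$ for $i\notin\Omega$, so $\Phi_I(\Omega)=\sum_{i\in\Omega}\eta_i$. Removing $i$ from $\Omega$ enlarges the conditioning. This makes the $i$th term of the chain rule zero and increases no other term. Hence $\Phi_I(\Omega)-\Phi_I(\Omega\setminus\{i\})\ge\eta_i$. Differentiating the product measure (the Margulis--Russo formula) gives
\[
pf_I'(p)=\Ex\sum_{i\in\Omega_p}\big(\Phi_I(\Omega_p)-\Phi_I(\Omega_p\setminus\{i\})\big)\ \ge\ f_I(p),
\]
as claimed.

Next let $j\in I$, and let $O$ be the list of outputs of job $j$ assigned to nodes outside $\Omega$. It is a function of $(X,\mathcal C_{I,\Omega})$, since those nodes decode. It is also a function of $\mathcal C_{I\setminus\{j\},\Omega}$, which contains all values of job $j$. The difference $\Phi_I(\Omega)-\Phi_{I\setminus\{j\}}(\Omega)$ is the mutual information between $X$ and $\mathcal C_{I\setminus\{j\},\Omega}$ given $\mathcal C_{I,\Omega}$, so it is at least $H(O\mid\mathcal C_{I,\Omega})$. If $\Omega$ captures job $j$, each output in $O$ has its own uniform summand outside $\mathcal C_{I,\Omega}$, and this entropy equals $(1-|\Omega|/K)QT$. Therefore
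\[
f_I(p)\ge f_{I\setminus\{j\}}(p)+QT\,g_j(p).
\]

Order the jobs so that $p_1\le\dots\le p_J$, and set $p_0=p_1$. The two facts give
\[
\frac{f_{[j]}(p_j)}{p_j}\ \ge\ \frac{f_{[j-1]}(p_{j-1})}{p_{j-1}}+QT\,\frac{g_j(p_j)}{p_j}.
\]
Sum over $j$, and use $JQT\cdot L\ge H(X)=f_{[J]}(1)\ge f_{[J]}(p_J)/p_J$.
\end{proof}

\subsection{Dispersed jobs are easily captured}
Let $r_j=\frac1N\sum_n|S_{j,n}|$. The two constraints give $1\le r_j\le K/m$ and $\frac1J\sum_jr_j\le r$. Fix $\epsilon>0$ and $M>1$, and put
\[
s_j=\lfloor(1+\epsilon)r_j\rfloor,\qquad p_j=M^{-1/s_j}.
\]
Call a file of job $j$ \emph{light} if it has at most $s_j$ replicas. By Markov's inequality, at least a fraction $\epsilon/(1+\epsilon)$ of the files are light. Let $S$ and $S'$ be the node sets of two independent uniformly chosen light files. Discarding the most replicated files cannot raise the mean, so $\Ex|S|\le r_j\le K/m$. By dispersal, any given node lies in $S'$ with probability at most $(1+\epsilon)/(\epsilon m)$. Hence $\Ex|S\cap S'|\le s_j(1+\epsilon)/(\epsilon m)$. Convexity gives $p_j^{-x}\le1+(M-1)x/s_j$ for $0\le x\le s_j$, and so
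\[
\Ex\,p_j^{-|S\cap S'|}\le\kappa,\qquad\text{where}\quad\kappa=1+\frac{(1+\epsilon)(M-1)}{\epsilon m}.
\]

Let $\Omega=\Omega_{p_j}$, $\omega=1-|\Omega|/K$, and $Y=\Ex_S\big[p_j^{-|S|}\mathbf 1\{S\subseteq\Omega\}\big]$. If $Y>0$, then $\Omega$ captures job $j$. Moreover,
\begin{align*}
\Ex[\omega Y]&=(1-p_j)\,\Ex\Big[1-\frac{|S|}K\Big]\ge(1-p_j)\Big(1-\frac1m\Big),\\
\Ex[\omega Y^2]&=(1-p_j)\,\Ex\Big[\Big(1-\frac{|S\cup S'|}K\Big)p_j^{-|S\cap S'|}\Big]\le(1-p_j)\kappa .
\end{align*}
By the Cauchy--Schwarz inequality, $g_j(p_j)\ge\Ex[\omega Y]^2/\Ex[\omega Y^2]\ge(1-p_j)(1-1/m)^2/\kappa$. Lemma~\ref{lem:entropy} now gives
\begin{equation}\label{eq:conv}
L\ \ge\ \frac{(1-1/m)^2}{\kappa}\cdot\frac1J\sum_j\varphi(s_j),\qquad\varphi(s)=M^{1/s}-1 .
\end{equation}

The function $\varphi$ is positive, decreasing, and convex, and the $s_j$ average at most $(1+\epsilon)r$. Consequently,
\begin{equation}\label{eq:jensen}
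\frac1J\sum_j\varphi(s_j)\ \ge\ \max\big\{\varphi((1+\epsilon)r),\ (1-\epsilon r)\varphi(r)\big\}.
\end{equation}
The first bound is Jensen's inequality. For the second, $r$ and the $s_j$ are integers, so convexity gives $\varphi(s_j)\ge\varphi(r)-(s_j-r)\Delta$ with $\Delta=\varphi(r)-\varphi(r+1)$. Average this and use $0\le\Delta\le\varphi(r)$.

\subsection{Choice of parameters}
With $\Lambda=\lceil\ln m\rceil$ as before, take
\[
\nu=\min\{r,\Lambda\},\qquad\epsilon=\frac1{2\nu^2},\qquad M=1+\epsilon^2m .
\]
Then $\kappa=1+\epsilon(1+\epsilon)$ and $0\le\ln m-\ln M\le\ln(4\nu^4)$. Since $M\ge1+m/(4\Lambda^4)$, the ratio $\ln M/\ln m$ is bounded below by a positive absolute constant for $m\ge2$, and tends to $1$ as $m\to\infty$. Put $b=(\ln m)/r$ and consider two cases.
\begin{itemize}
\item If $\nu=r$, use the second bound in \eqref{eq:jensen} and put $a=(\ln M)/r$. Here $\epsilon r=1/(2\nu)$ and $b-a\le\ln(4\nu^4)/\nu$.
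\item If $\nu<r$, use the first bound and put $a=(\ln M)/((1+\epsilon)r)$. Here $b\le1$, so $b-a\le1-a/b$.
\end{itemize}
In both cases $0<a\le b$, and \eqref{eq:conv} and \eqref{eq:ratio} yield
\[
L\ \ge\ \frac{(1-1/m)^2}{1+\epsilon(1+\epsilon)}\Big(1-\frac1{2\nu}\Big)\,\frac ab\,e^{a-b}\,\big(m^{1/r}-1\big).
\]
Each factor in front of $m^{1/r}-1$ is bounded below by a positive absolute constant, and each tends to $1$ as $\min\{m,r\}\to\infty$. None depends on $K$. This proves the lower bounds in \eqref{eq:order} and \eqref{eq:sharp}, and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
For many dispersed jobs with linear aggregation and long intermediate values, the optimal communication load is $m^{1/r}-1$ up to a constant factor, and up to a factor $1+o(1)$ when $m$ and $r$ are both large. Approaching it requires going beyond the delivery of combined partial sums. Two questions remain open: the exact constant when $m$ or $r$ is bounded, and how much of the gain survives when $J$ and $T$ are only polynomial in $K$.

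\appendix[Communication Load of Combining-Based Schemes]
We prove Proposition~\ref{prop:comb}. We use the following special case of the data exchange bound of~\cite[Lemma~1]{YLMA} and~\cite[Theorem~1]{KNL}. Suppose that each bit of a collection of independent bits is stored at some set $S$ of nodes and demanded by exactly one node outside $S$. Then the nodes must broadcast at least $\sum1/|S|$ bits, where the sum runs over the collection.

Consider a combining-based scheme. For each output function and each of its groups $\mathcal G$, select a file of $\mathcal G$ with the fewest replicas, and keep the intermediate value of that file for that function. Fix all other intermediate values to zero. The partial sum of each group is now a single kept value, which its receiver decodes and does not store. The bound above therefore applies.

Each group is stored in full at some node, so $|\mathcal G|\le N/m$. A group of job $j$ thus contributes
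\[
T\max_{n\in\mathcal G}\frac1{|S_{j,n}|}\ \ge\ \frac{mT}{N}\sum_{n\in\mathcal G}\frac1{|S_{j,n}|}
\]
to the bound. File $(j,n)$ lies in $(K-|S_{j,n}|)Q/K$ groups, one for each function of each node that lacks it. Summing over the groups and dividing by $JQT$ gives
\[
L\ \ge\ \frac m{JN}\sum_{j,n}\Big(\frac1{|S_{j,n}|}-\frac1K\Big)\ \ge\ m\Big(\frac1r-\frac1K\Big)=\frac{m(1-\mu)}r ,
\]
by Jensen's inequality and the storage constraint. Finally, $\mu\le1/m\le1/2$. $\hfill\square$

\end{document}
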